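\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\ghash}{g_{\#}}
\newcommand{\DA}{\textsc{Deep-Align}}

\title{Short Proofs for Equivariant Weight Space Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Merging two neural networks usually requires matching their hidden neurons first. \DA{} is an equivariant architecture that learns this matching. It has two main guarantees: it can simulate activation matching, and it almost always recovers the permutation between two copies of one network. We give short, self-contained proofs of both. For the first, we place three scalar functions on disjoint intervals of a single activation function. The simulation then becomes an identity, and the original margin assumption disappears. The version with ReLU encoders follows by interpolating that one function. For the second, we replace the argument through multivariate analytic functions with the fact that a line can be fitted through two points. This covers every network whose biases are distinct within each hidden layer, and every Borel activation with null level sets.
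\end{abstract}

\section{Introduction}

The hidden neurons of a network can be reordered without changing the function it computes. Before two networks are averaged or compared, their neurons should therefore be put in correspondence. \citet{navon2024} proposed learning this correspondence with an architecture called \DA{}, and supported it with two main results. \emph{Simulation} (their Proposition~5.1, stated in full as C.1) says that on any compact set of weights, some instance of \DA{} agrees with activation matching whenever the best assignment wins by a fixed margin. \emph{Exactness} (their Proposition~5.2) says that with non-constant analytic activations, almost every instance correctly aligns almost every network with all its permuted copies.

Both published proofs rest on outside results. The first imports a theorem on approximating the forward pass and a lemma on composing approximations, and then proves a stability lemma for maximizers. The second imports the theorem that the zero set of a nonzero multivariate analytic function is null, and then builds parameters that witness non-vanishing.

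This paper proves both results from the definitions, with one observation for each.

For simulation, the forward pass is a composition of affine equivariant maps and the entrywise functions $t$, $t^2$ and $\sigma(t)$. On a compact set, each of these is needed only on a bounded interval. A single activation can hold all three side by side, and a bias chooses among them. Nothing has to be approximated.

For exactness, if two neurons enter an affine equivariant layer with different values, the layer can give them any two feature vectors. A random layer therefore gives their features a joint density. The two neurons stay distinct from layer to layer, and their final features are not parallel.

\subsection{Previous work}
Activation matching is studied by \citet{tatro2020} and \citet{ainsworth2023}. The encoder of \DA{} is the DWSNet of \citet{navon2023}, who showed that it approximates the forward pass of its input. \citet{lim2024} and \citet{kofinas2024} gave related constructions for message-passing networks. \citet{dayan2026} proved that these architectures have equal approximation power, and that they are universal on weights with distinct biases. Like the earlier constructions, ours computes a matrix--vector product by broadcasting, multiplying and pooling. Storing several functions in one activation is an idea of \citet{maiorov1999}, who used it for ordinary networks. Appendix~\ref{app:prev} compares the proofs and gives further credits.

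\section{Preliminaries}

\textbf{MLPs and weight spaces.} Fix $M\ge2$, widths $d_0,\dots,d_M$ and a continuous activation $\sigma:\R\to\R$. The weight space $\V$ consists of all $v=[W_m,b_m]_{m\in[M]}$ with $W_m\in\R^{d_m\times d_{m-1}}$ and $b_m\in\R^{d_m}$. The activations of $v$ on an input $x$ are
\[
h_0(v,x)=x,\qquad h_m(v,x)=\sigma\big(W_mh_{m-1}(v,x)+b_m\big).
\]
Layers $1,\dots,M-1$ are \emph{hidden}. Scalar functions act entrywise, $\one$ is an all-ones vector, and $t_+=\max(t,0)$ is the ReLU.

\textbf{Symmetries.} Let $G$ be the group of tuples $g=(P_1,\dots,P_{M-1})$, where $P_m$ is a $d_m\times d_m$ permutation matrix, and write $g^T$ for the inverse of $g$. With $P_0$ and $P_M$ the identity matrices, $G$ acts by
\[
\ghash v=[P_mW_mP_{m-1}^T,\;P_mb_m]_{m\in[M]}.
\]
It acts in the same way on each of the $c$ \emph{channels} of $\V^c$. A map is \emph{equivariant} if it commutes with this action.

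\textbf{DWSNets.} A DWSNet with activation $\rho:\R\to\R$ and $d$ output channels is a map
\[
\E=L_k\circ\rho\circ L_{k-1}\circ\dots\circ\rho\circ L_1:\V\to\V^d,
\]
where each $L_\ell:\V^{c_{\ell-1}}\to\V^{c_\ell}$ is affine and equivariant. The parameters of $L_\ell$ are its coordinates in a basis of the vector space of such maps. The layers we write down use only the standard DWSNet operations: mixing channels, pooling, broadcasting, and adding a $G$-fixed constant.

\section{The weight alignment problem and \DA{}}

\textbf{The problem.} Given $v,v'\in\V$, weight alignment asks for $g\in G$ minimizing $\|v-\ghash v'\|_2$. Both methods below solve one \emph{assignment problem} per hidden layer: given a square matrix $Z$, they maximize $\langle Z,P\rangle=\sum_{i,j}Z_{ij}P_{ij}$ over permutation matrices $P$. Following \citet{navon2024}, we call $Z$ \emph{$\eps$-friendly} if some permutation matrix $P^*$ satisfies $\langle Z,P^*-P\rangle>\eps$ for all other permutation matrices $P$.

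\textbf{Activation matching.} Given inputs $x_1,\dots,x_N$, this algorithm solves the assignment problems for
\[
Z_m(v,v')=\sum_{n=1}^N h_m(v,x_n)\,h_m(v',x_n)^T,\qquad m=1,\dots,M-1.
\]

\textbf{Architecture.} \DA{} applies the same DWSNet $\E$ to $v$ and $v'$. The feature $a_{m,i}(v)\in\R^d$ lists the $i$-th entry of the $m$-th bias in each channel of $\E(v)$. At inference, $F(v,v';\theta)\in G$ is obtained by solving the assignment problems for
\[
Q_m(v,v')_{ij}=\phi\big(a_{m,i}(v),a_{m,j}(v')\big),\qquad m=1,\dots,M-1,
\]
where $\phi$ is a symmetric function and $\theta$ collects all parameters. As in the proofs of \citet{navon2024}, simulation uses the \emph{inner product} $\phi(a,a')=\langle a,a'\rangle$, and exactness uses the \emph{cosine}
\[
\phi(a,a')=s^2\frac{\langle a,a'\rangle}{\|a\|\,\|a'\|},\qquad s\neq0,
\]
which we set to $0$ if an argument vanishes.

\section{Theoretical analysis}\label{sec:analysis}

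\textbf{Simulating activation matching.} The original proposition asks for some instance of the architecture that agrees with activation matching on the $\eps$-friendly pairs of a compact set. Either part of the next result implies it. Part (a) drops the margin. Part (b) keeps the ReLU encoder supplied by the original proof.

\begin{proposition}[Simulation]\label{prop:sim}
Let $K\subset\V$ be compact, let $x_1,\dots,x_N\in\R^{d_0}$, and let $\phi$ be the inner product.
\begin{enumerate}
\item[(a)] There is a DWSNet with a continuous activation, $2M-1$ affine layers and at most $3N$ channels for which $Q_m=Z_m$ on $K\times K$ in every hidden layer. Thus, for $v,v'\in K$, $F$ returns the solution of activation matching whenever that solution is unique.
\item[(b)] For every $\eps>0$ there is a ReLU DWSNet of the same depth for which $F$ returns the solution of activation matching on all $v,v'\in K$ whose matrices $Z_m(v,v')$ are $\eps$-friendly.
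\end{enumerate}
\end{proposition}

\textbf{Exactness.} We say that $v$ has \emph{distinct biases} if none of the vectors $b_1,\dots,b_{M-1}$ has a repeated entry. For such $v$, the unique optimal alignment of $(\ghash v,v)$ is $g$, and that of $(v,\ghash v)$ is $g^T$.\footnote{\citet{navon2024} write the conclusion as $F(v,\ghash v;\theta)=g$. With their definition of the alignment problem, which we share, it needs either a transpose or an exchange of the arguments. We prove both forms.}

\begin{proposition}[Exactness]\label{prop:exact}
Let $\phi$ be the cosine. Let the encoder have any depth, any positive numbers of hidden channels, and $d\ge2$ output channels. Assume that $\rho$ is Borel and that each level set $\rho^{-1}(t)$ is Lebesgue null. Then for every $v$ with distinct biases and almost every $\theta$,
\[
F(\ghash v,v;\theta)=g\quad\text{and}\quad F(v,\ghash v;\theta)=g^T\qquad\text{for all }g\in G.
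\]
In particular, if $\rho$ is analytic and non-constant, this holds for almost every $(v,\theta)$.
\end{proposition}

Both proofs are given in full in Appendix~\ref{app:proofs}.

\section{Conclusion}

\textbf{Limitations.} The activation in Proposition~\ref{prop:sim}(a) depends on $\sigma$, $K$ and the inputs. For ReLU encoders we retain the original margin assumption. Proposition~\ref{prop:exact}, like the original, excludes ReLU encoders. This is necessary when $k\ge2$ and $G$ is nontrivial: on the open set of $(v,\theta)$ where all entries of $L_1v$ are negative, a ReLU encoder is constant on the orbit of $v$. Neither result says which parameters are found by training.

\textbf{Summary.} Simulation follows from the identity $4pq=(p+q)^2-(p-q)^2$ and an activation with three prescribed pieces. Exactness follows from two-point interpolation and Fubini's theorem. Each argument also removes a hypothesis: the margin in the first case, and analyticity in the second.

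\appendix

\section{More previous work}\label{app:prev}

\textbf{The original proofs.} The table lists the ingredients used by \citet{navon2024} and what takes their place here.

\begin{center}\small
\begin{tabular}{p{0.46\linewidth}p{0.44\linewidth}}
\toprule
Original ingredient & In this paper\\
\midrule
Approximation of the forward pass \citep[Lemma~G.2]{navon2023}, whose proof must be reopened to obtain the hidden layers & The exact update \eqref{eq:round}, which produces all hidden layers together\\[3pt]
Composition of approximations \citep[Lemma~6]{lim2023} & Absent in (a); the scalar inequality \eqref{eq:swap} in (b)\\[3pt]
Stability of maximizers (their Lemma~C.3) & Absent in (a); one inequality in (b)\\
\midrule
Zero sets of multivariate analytic functions \citep{mityagin2015} & Fubini's theorem\\[3pt]
A witness for the whole encoder, and non-constancy of the iterates of $\rho$ & Two-point interpolation in a single layer\\
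\bottomrule
\end{tabular}
\end{center}

\textbf{Other routes.} We know of no later proof of either proposition, although simulation can also be derived from later work. The forward-pass constructions of \citet{lim2024} and \citet{kofinas2024} are short, but they concern message-passing networks whose internal MLPs approximate the required arithmetic. Using them here takes that approximation step and a transfer to DWSNets, such as the equivalence theorem of \citet{dayan2026}. The equivariant universality theorem of \citet{dayan2026} also supplies the activations, but only on compact sets of weights with distinct biases.

\textbf{Borrowed ideas.} Multiplying by means of squares, and rewriting a piecewise linear activation with ReLUs, are standard devices; see \citet{yarotsky2017}. The reduction of exactness to non-parallel features, and the choice to follow the biases through the first channel, are from \citet{navon2024}. Distinct biases is the general-position condition of \citet{dayan2026}. The proofs below invoke no result from any of these papers.

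\section{Proofs for Section~\ref{sec:analysis}}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:sim}(a)]
Fix an input $x$. For $u=[U_m,y_m]_{m\in[M]}\in\V$, put $y_0=x$ and define
\[
Ru=[\one y_{m-1}^T,\;\one]_{m\in[M]},\qquad Su=[0,\;U_m\one+y_m]_{m\in[M]}.
\]
These maps $\V\to\V$ are affine. They are equivariant because permutations fix $\one$ and $P_0=I$. Consider the update
\begin{equation}\label{eq:round}
(v,u)\longmapsto\Big(v,\;\sigma\Big(\tfrac14S\big((v+Ru)^2-(v-Ru)^2\big)\Big)\Big).
\end{equation}
The difference of squares is four times the entrywise product of $v$ and $Ru$. Hence \eqref{eq:round} replaces each $y_m$ by $\sigma(W_my_{m-1}+b_m)$. Starting from $u=0$, induction shows that after $r$ updates, $y_m=h_m(v,x)$ for all $m\le r$.

One update consists of two layers, each an affine equivariant map followed by entrywise functions. The first forms $(v,v+Ru,v-Ru)$ and squares the last two channels, giving $(v,w,w')$. The second forms $(v,\frac14S(w-w'))$ and applies $\sigma$ to the last channel. Run $M-1$ updates for each of $x_1,\dots,x_N$ in parallel, and let a last affine layer discard the copies of $v$. This network has $2M-1$ affine layers and at most $3N$ channels. Its hidden-layer features are $a_{m,i}(v)=(h_m(v,x_n)_i)_{n=1}^N$, so $Q_m=Z_m$.

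It remains to replace the three functions $t$, $t^2$, $\sigma(t)$ by one. Their arguments in this network depend continuously on $v$, so for $v\in K$ they lie in some interval $[-B,B]$ with $B>0$. Choose a continuous, compactly supported $\rho$ with
\[
\rho(t-3B)=t,\qquad\rho(t)=t^2,\qquad\rho(t+3B)=\sigma(t)\qquad\text{for }|t|\le B.
\]
This is possible because the three closed intervals involved are disjoint. Before each nonlinearity, add $-3B$, $0$ or $3B$ to all entries of a channel, according to the function that channel needs. These constants are $G$-fixed, so the result is a DWSNet $\E$ with activation $\rho$ and the same output on $K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sim}(b)]
Let $\rho_\delta$ be the piecewise linear interpolant of $\rho$ on the grid $\delta\mathbb{Z}$, and let $\E_\delta$ be $\E$ with $\rho_\delta$ in place of $\rho$. Since $\rho_\delta$ has compact support, it is a finite sum $\sum_j\gamma_j(t-t_j)_+$, where $\gamma_j$ is its change of slope at the knot $t_j$. So $\E_\delta$ is a ReLU DWSNet of the same depth: copy each hidden channel once per knot, subtract $t_j$, and let the next affine layer take the weighted sum.

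The function $\rho$ is uniformly continuous on $\R$. Hence $\|\rho_\delta-\rho\|_\infty\to0$ as $\delta\to0$, and
\begin{equation}\label{eq:swap}
|\rho_\delta(t')-\rho(t)|\le\|\rho_\delta-\rho\|_\infty+|\rho(t')-\rho(t)|
\end{equation}
shows that uniform convergence passes through each nonlinearity. It also passes through each affine layer, so $\E_\delta\to\E$ uniformly on $K$. As $\E$ is bounded on $K$, the inner products of the features converge uniformly too. For small $\delta$, the matrices $Q_m$ of $\E_\delta$ therefore satisfy $\sum_{i,j}|(Q_m-Z_m)_{ij}|\le\eps$ on $K\times K$ in every hidden layer. Let $Z_m$ be $\eps$-friendly with maximizer $P^*$, and let $P\ne P^*$. The entries of $P^*-P$ lie in $[-1,1]$, so
\[
\langle Q_m,P^*-P\rangle\ge\langle Z_m,P^*-P\rangle-\eps>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Draw the coordinates of $\theta$ as independent standard Gaussians. This law has the same null sets as Lebesgue measure. Fix $v$, a hidden layer $m$ and two of its neurons $i\ne j$. The \emph{pair} of a channel means the entries $i$ and $j$ of its $m$-th bias.

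Suppose that the first input channel of an affine layer has $m$-th bias $y$ with $y_i\ne y_j$. The layer that writes $\alpha_c y+\beta_c\one$ in the $m$-th bias of each output channel $c$, and zero elsewhere, is equivariant. Its output pairs
\[
(\alpha_cy_i+\beta_c,\;\alpha_cy_j+\beta_c)
\]
can be prescribed arbitrarily, since $y_i\neq y_j$. For this fixed input, the output pairs are thus a surjective linear function of the layer's parameters. So, conditionally on the earlier layers, they have a joint density.

By Fubini's theorem and the assumption on level sets, $\{(p,q):\rho(p)=\rho(q)\}$ is null in $\R^2$. Hence, after $\rho$ is applied, the pair of the first channel is again unequal almost surely. It is unequal in $v$, so by induction it is almost surely unequal at the input of the last layer. The output pairs of that layer make up $(a_{m,i}(v),a_{m,j}(v))\in\R^{2d}$, which therefore has a density. Since $d\ge2$, these two vectors are almost surely linearly independent.

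Almost surely this holds for all the finitely many triples $(m,i,j)$ at once. Layers of width one have only one permutation. In every other hidden layer, $Q=Q_m(v,v)$ has diagonal entries $s^2$ and, by Cauchy--Schwarz, strictly smaller entries elsewhere. Its unique optimal assignment is $I$. Equivariance of $\E$ gives, for every $g\in G$,
\[
Q_m(\ghash v,v)=P_mQ,\qquad Q_m(v,\ghash v)=QP_m^T,
\]
whose unique optimal assignments are $P_m$ and $P_m^T$.

Finally, the level sets of a non-constant analytic function on $\R$ are discrete, hence null, and $v$ has distinct biases outside finitely many hyperplanes. Fubini's theorem gives the last assertion.
\end{proof}

\textbf{Extension to the cosine.} The following is not needed for the original results, but shows that Proposition~\ref{prop:sim}(b) also holds for the cosine used in practice. Take $s=1$, and let the last layer output $(\eta a,1)$ in place of each feature $a$. Uniformly for bounded $a,a'$, as $\eta\to0$,
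\[
\phi\big((\eta a,1),(\eta a',1)\big)=1+\eta^2\Big(\langle a,a'\rangle-\tfrac12\|a\|^2-\tfrac12\|a'\|^2+O(\eta^2)\Big).
\]
Optimal assignments are unchanged by positive scaling and by terms that depend only on the row or only on the column. So we are solving the assignment problem for the inner products, with an entrywise error of $O(\eta^2)$. In the proof of (b), choose first $\delta$ and then $\eta$ so that each contributes at most $\eps/2$ to the summed error. The final inequality then applies unchanged.

\end{document}
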